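\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\Rbar}{\overline{\mathcal R}}
\newcommand{\Sh}{\widehat\Sigma}
\newcommand{\eqd}{\overset{d}{=}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Linear Discriminant Analysis under Label Shift with Arbitrary Covariance: Sharp Rates and Phase Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balancing the training data is a standard response to label shift. Cheng, Chen, Liu, Zhao and Liao examined it through a limit formula for the error of the pseudo-inverse Fisher discriminant, when the ratio of the dimension $p$ to the sample size $n$ tends to a constant other than one. For $p>n$, their formula is correct for isotropic features but fails for general covariance. We give a formula for every covariance matrix. At fixed signal-to-noise ratio and class ratio, we prove that it is accurate to order $(1+p/n)/\sqrt n$ in every $L^q$. The bound needs no condition on the spectrum and holds through the interpolation threshold. A matching lower bound shows that the error concentrates uniformly over all covariance matrices if and only if $p=o(n^{3/2})$. We also show that the effect of data imbalance, which has two phase transitions in the isotropic model, can have arbitrarily many.
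\end{abstract}

\section{Introduction}

Under label shift, a classifier is tested on class proportions that differ from those of its training set, while the distribution within each class stays the same. Imbalanced training data are the most familiar instance, and a common remedy is to downsample the majority class. In overparametrized models the error need not be monotone in the sample size, so one needs a precise error formula to tell whether this remedy helps.

Cheng, Chen, Liu, Zhao and Liao \cite{CCLZL} study this question for Fisher's Linear Discriminant Analysis (LDA), with two Gaussian classes that share a covariance matrix $\Sigma\in\RR^{p\times p}$. Their main theorem gives the limit of the error when $p/n_\ell\to\gamma_\ell$ for the class sizes $n_0,n_1$, and $p/(n_0+n_1)\to\gamma\ne1$. From it they derive two phase transitions in the effect of imbalance. The theorem is stated for every $\Sigma$, but its proof moves $\Sigma^{1/2}$ through a pseudo-inverse. That step is valid if $\gamma<1$ or if $\Sigma$ is a multiple of the identity. We will see that, for $\gamma>1$, changing a single eigenvalue can change the limit.

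In this paper, we determine the error of the same classifier in the same model for all $\Sigma$, at finite sample size.

{\bf Our contributions}. We keep the signal-to-noise ratio and $n_1/n_0$ in a compact subset of $(0,\infty)$ and write $n=n_0+n_1$.
\begin{itemize}
\item We approximate the error by an explicit formula, with accuracy $C(1+p/n)/\sqrt n$ in every $L^q$ (Theorem~\ref{thm:main}). The constant does not depend on $p$ or $\Sigma$. The result covers $p=n$, arbitrary condition numbers and arbitrary spectral gaps.
\item We show that this rate is optimal for $C_*n\le p\le n^{3/2}$, where $C_*$ is an absolute constant. For larger $p$, no deterministic formula is accurate for all $\Sigma$ (Theorem~\ref{thm:lower}).
\item We show that a covariance matrix with $K$ distinct eigenvalues can produce $2K-1$ phase transitions inside the overparametrized regime, where the isotropic model has one (Proposition~\ref{prop:phase}).
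\end{itemize}

{\bf Related work}. The error of LDA for $\gamma<1$ is known for general $\Sigma$; see Wang and Jiang \cite{WJ} and their references. Raudys and Duin \cite{RD} treat the pseudo-inverse rule for isotropic features and balanced classes. Ridge-regularized LDA with general $\Sigma$ is analyzed in \cite{ZD,DW,WJ,EKCAA}. These results do not yield the pseudo-inverse rule, because for $p>n$ a vanishing ridge selects the null space of the sample covariance $\Sh$ rather than its range.

The closest random matrix results are due to Bodnar and Parolya. In \cite{BP20} they explain that the pseudo-inverse $\Sh^\dagger$ behaves differently from the generalized inverse obtained by whitening, which is the distinction at issue above. In \cite{BP24} they find the limits of $\tr((\Sh^\dagger)^j\Theta)$ for well-conditioned $\Sigma$ and $\gamma\in(1,\infty)$, without assuming normality. In that regime the numerator of our formula follows from their work. See also \cite{Hoyle,HLP}. The denominator involves $\Sh^\dagger\Sigma\Sh^\dagger$, which also governs the risk of pseudo-inverse portfolios. Lu, Yang and Zhang \cite{LYZ} obtain limits for that problem with identity and factor covariances and $\gamma\neq1$.

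For ridge and ridgeless regression, non-asymptotic formulas were proved in \cite{HMRT}, and dimension-free ones by Cheng and Montanari \cite{CM} and Misiakiewicz and Saeed \cite{MS}. Our effective regularization $\kappa$ is the one used there. Those results allow non-Gaussian data. They concern functionals with at most two resolvents, and their error bounds depend on the spectrum. Here the denominator contains four inverse Gram matrices, and the bound is uniform in $\Sigma$. Multiple descent caused by separated eigenvalue scales is known in regression \cite{NVKM,MG}, and Proposition~\ref{prop:phase} uses the same mechanism. Our proofs use the standard leave-one-out method \cite{BS} and a split of the spectrum into a head and a tail, as in \cite{BLLT}.

Section~\ref{sec:lda} defines the classifier. Section~\ref{sec:main} contains the error formula and the phase transitions, and Section~\ref{sec:dim} the lower bound. Section~\ref{sec:proof} proves the main theorem and Section~\ref{sec:concl} concludes. The remaining proofs are in the appendices.

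{\bf Notation}: We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_q=(\EE|X|^q)^{1/q}$. The standard normal distribution function is $\Phi$. A \emph{standard} vector or matrix has independent $\cN(0,1)$ entries. The constants $C,c>0$, and those implied by $\lesssim$ and $\asymp$, depend only on the moment order $q$ and on the number $L$ in Assumption~\ref{asm}.

\section{Binary Classification using LDA}\label{sec:lda}

The linear rule $f^b_{\alpha,\beta}$ assigns $x\in\RR^p$ to class $0$ if $\beta^\top(x-\alpha)>b$, and to class $1$ otherwise. For test priors $\pi_0+\pi_1=1$, its error is
\[
\cR(f^b_{\alpha,\beta})=\sum_{\ell=0,1}\pi_\ell\,\PP\big(f^b_{\alpha,\beta}(x)\ne\ell\mid y=\ell\big).
\]
Let $x^\ell_1,\dots,x^\ell_{n_\ell}$ be the training points of class $\ell$, let $\widehat\mu_\ell$ be their mean, and put $m=n-2$. LDA uses
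\[
\Sh=\frac1m\sum_{\ell,i}(x_i^\ell-\widehat\mu_\ell)(x_i^\ell-\widehat\mu_\ell)^\top,\qquad
\widehat\alpha=\frac{\widehat\mu_0+\widehat\mu_1}2,\qquad
\widehat\beta=\Sh^\dagger(\widehat\mu_0-\widehat\mu_1).
\]
The threshold in \cite{CCLZL} is $\widehat b=\ln(n_1/n_0)$. We allow any bounded deterministic $b$, which also covers the prior-corrected choice $\ln(\pi_1/\pi_0)$. We abbreviate $\cR=\cR(f^b_{\widehat\alpha,\widehat\beta})$. This is a random variable, as it depends on the training data.

\section{Phase Transition of LDA with Arbitrary Covariance}\label{sec:main}

\subsection{Error Analysis of LDA}

\begin{assumption}\label{asm}
All training and test points are independent, and those of class $\ell$ have law $\cN(\mu_\ell,\Sigma)$ with $\Sigma$ positive definite. Put $\delta=\Sigma^{-1/2}(\mu_0-\mu_1)$ and $\Delta=\|\delta\|$. We have $n_0,n_1\ge2$ and, for some $L\ge1$,
\[
L^{-1}\le\Delta\le L,\qquad L^{-1}\le n_1/n_0\le L,\qquad |b|\le L .
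\]
\end{assumption}

Let $\sigma_1\ge\dots\ge\sigma_p$ be the eigenvalues of $\Sigma$, and let $\delta_i$ be the coordinates of $\delta$ in a corresponding orthonormal eigenbasis. If $p>m$, let $\kappa>0$ solve $\sum_i\sigma_i/(\sigma_i+\kappa)=m$. If $p\le m$, let $\kappa=0$. Define
\[
t_i=\frac{\sigma_i}{\sigma_i+\kappa},\qquad d=\sum_it_i^2,\qquad k=m-d .
\]
Thus $k=m-p$ for $p\le m$, and $k=\sum_it_i(1-t_i)\in(0,p-m)$ for $p>m$. For $p\ne m$, put
\begin{gather*}
\nu_j=\frac1k\sum_it_i^{j+1}(1-t_i),\qquad h(x,y)=(1+\nu_1-x-y)^2+\nu_1^2+\nu_1-\nu_2,\\
N_i=t_i^4+\frac{t_i^2}k\sum_jt_j^2\,h(t_i,t_j),\qquad w_i=\delta_i^2+\frac1{n_0}+\frac1{n_1},\\
g_\ell=-\frac12\Big(\sum_i\delta_i^2t_i^2+(-1)^\ell\Big(\frac d{n_1}-\frac d{n_0}\Big)\Big),\qquad s=\Big(\sum_iw_iN_i\Big)^{1/2}.
\end{gather*}
Our formula for the error is
\begin{equation}\label{eq:formula}
\Rbar=\sum_{\ell=0,1}\pi_\ell\,\Phi(\bar\zeta_\ell),\qquad \bar\zeta_\ell=\frac{g_\ell+(-1)^\ell\,bk/m}{s}.
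\end{equation}
For $p=m$ we set $s=\infty$, $\bar\zeta_\ell=0$ and $\Rbar=1/2$.

\begin{theorem}\label{thm:main}
For every $q\ge1$ and $L\ge1$ there are constants $C,C'$ such that, under Assumption~\ref{asm}, for all $p,n_0,n_1$, all $\Sigma,\mu_0,\mu_1$ and all test priors,
\[
\|\cR-\Rbar\|_q\le\frac{C}{\sqrt n}\Big(1+\frac1s\Big)\le\frac{C'}{\sqrt n}\Big(1+\frac pn\Big).
\]
Moreover, $|\Rbar-1/2|\le C\sqrt{k/m}$.
\end{theorem}

The proof is in Section~\ref{sec:proof}. Consider any sequence of problems indexed by $n$, with $L$ fixed. Then $\cR-\Rbar\to0$ in probability if $p=o(n^{3/2})$. By the Borel--Cantelli lemma, the convergence is almost sure if $p\le n^{3/2-\varepsilon}$ for some $\varepsilon>0$. In particular, $\cR\to1/2$ almost surely when $p/n\to1$, whatever the covariance. This is the case excluded in \cite{CCLZL}. The same holds in this range of $p$ whenever $k/m\to0$, so $k$ acts as an effective distance to the interpolation threshold.

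{\bf The known cases}. Let $s_0^2=\Delta^2+p/n_0+p/n_1$. If $p<m$, then $t_i=1$, $\nu_j=0$ and $s^2=s_0^2m/k$. If $p>m$ and $\Sigma$ is a multiple of the identity, then $t_i=t=m/p$, $k/m=1-t$ and $s^2=s_0^2t^3/(1-t)$. In the limit these give the two formulas of \cite{CCLZL}. (The sign of $\gamma_0-\gamma_1$ agrees with their proof; it is reversed in their theorem statement.)

{\bf One eigenvalue changes the limit}. Take $\Sigma=\diag(\sigma,1,\dots,1)$ with $\delta$ along the first axis. Let $n_0=n_1$, $b=0$ and $p/n\to2$. With $x=\sigma/(1+\sigma)$, Theorem~\ref{thm:main} gives
\[
\cR\ \overset{\rm a.s.}{\longrightarrow}\ \Phi\Bigg(-\frac{\Delta^2x^2}{2\sqrt{2+\Delta^2x^2\big(x^2+(1-x)^2+\frac12\big)}}\Bigg).
\]
For $\Delta^2=9$ and $\sigma=\frac13,1,3$, the limits are about $0.43$, $0.29$ and $0.18$. The formula of \cite{CCLZL} gives $0.29$ in all three cases.

\subsection{Phase Transition under Label Shift}\label{sec:phase}

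Take $\pi_0=\pi_1=1/2$ and $b=\widehat b$, and let $\cR_\infty(\gamma_0,\gamma_1)$ be the limiting error as $p/n_\ell\to\gamma_\ell$. Adding a small proportion of majority samples to a balanced training set helps if
\[
\Psi(\gamma_0)=\partial_{\gamma_1}\cR_\infty(\gamma_0,\gamma_1)\big|_{\gamma_1=\gamma_0}
\]
is positive, and hurts if it is negative. The phase transition knots of \cite{CCLZL} are the sign changes of $\Psi$. In the isotropic model there is one at $\gamma_0=2$ and exactly one in $(2,\infty)$. For general $\Sigma$ their number is unbounded.

\begin{proposition}\label{prop:phase}
Fix $K\ge1$ and $\Delta>0$. Let $\Sigma$ have eigenvalues $1,\varepsilon,\dots,\varepsilon^{K-1}$, each of multiplicity $p/K$, and let $\delta$ lie in the top eigenspace. If the constant $\varepsilon>0$ is small enough, then $\Psi$ changes sign at least $2K-1$ times on $(2,\infty)$.
\end{proposition}

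The proof is in Appendix~\ref{app:phase}. The signal-to-noise ratio and the two aspect ratios therefore do not determine whether downsampling helps.

\section{Dimension Impact on LDA}\label{sec:dim}

We now consider $p$ much larger than $n$. The factor $1+p/n$ in Theorem~\ref{thm:main} is necessary.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C_*>0$ with the following property. For every even $n\ge C_*$ and every $p\ge C_*n$, there are $\Sigma,\mu_0,\mu_1$ with $\Delta=1$ such that, for $n_0=n_1$, $b=0$ and any test priors,
\[
\inf_{x\in\RR}\EE|\cR-x|\ge c\min\{1,\ p/n^{3/2}\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By Theorems~\ref{thm:main} and~\ref{thm:lower}, the error has a deterministic approximation uniformly over Assumption~\ref{asm} if and only if $p=o(n^{3/2})$. Beyond this scale, the noise in a single coordinate of $\widehat\mu_0-\widehat\mu_1$ can carry a fixed fraction of $\widehat\beta^\top\Sigma\widehat\beta$.

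For a particular $\Sigma$, the first bound in Theorem~\ref{thm:main} can remain useful in any dimension. Take again $\Sigma=\diag(\sigma,1,\dots,1)$ with $\delta$ along the first axis, and let $p/n\to\infty$ and $\sigma n/p\to\infty$. Then $t_1\to1$ and $d/m\to0$, so $s\to\Delta$ and $g_\ell\to-\Delta^2/2$. With $b=\ln(\pi_1/\pi_0)$, the error converges to the Bayes error, however fast $p$ grows. This contrasts with the worst-case result of Bickel and Levina \cite{BL} for well-conditioned $\Sigma$.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We may take $q$ to be an integer and $\Sigma$ to be diagonal. Put $\xi_\ell=\Sigma^{-1/2}(\widehat\mu_\ell-\mu_\ell)\sim\cN(0,I/n_\ell)$. By Cochran's theorem we may write $\Sh=\Sigma^{1/2}Z^\top Z\Sigma^{1/2}/m$, where $Z\in\RR^{m\times p}$ is standard and $Z,\xi_0,\xi_1$ are independent. Let
\[
M=\Sigma^{1/2}\Sh^\dagger\Sigma^{1/2},\qquad u=\delta+\xi_0-\xi_1,\qquad \phi_\ell=\tfrac12\big((-1)^\ell(\xi_0+\xi_1)-\delta\big).
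\]
Integrating over the test point gives
\begin{equation}\label{eq:risk}
\cR=\sum_\ell\pi_\ell\Phi(\zeta_\ell),\qquad \zeta_\ell=\frac{\phi_\ell^\top Mu+(-1)^\ell b}{\|Mu\|}.
\end{equation}
If $p\le m$, then $M=m(Z^\top Z)^{-1}$. If $p>m$, then
\[
M=mBB^\top,\qquad B=\Sigma Z^\top(Z\Sigma Z^\top)^{-1}.
\]
Rescaling $\Sigma$ changes neither $M$ nor the $t_i$. For $p>m$ we therefore normalize $\kappa=1$, and we write
\[
A=\frac kmM,\quad T=\diag(t_i),\quad \epsilon=k^{-1/2},\quad \vartheta=\sum_iw_it_i^2,\quad F=\Big(\sum_it_i^4+\frac{d^2}k\Big)^{1/2}.
\]

For a random scalar or matrix $X$ and a number $a$, we write $X=O_*(a)$ if for every $q$ there are $C$ and $k_0$, depending only on $q$ and $L$, such that $\|X\|$ has $L^q$ norm at most $Ca$ whenever $k\ge k_0$. Such bounds multiply, by H\"older's inequality. Any number of them with common constants can be added, by Minkowski's inequality.

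\subsection{Lemmas for the proof of Theorem \ref{thm:main}}

The first lemma compares the deterministic quantities, and the second collects standard facts.

\begin{lemma}[Deterministic bounds]\label{lem:det}
Let $p>m$. Then $t_i^4\le N_i\lesssim t_i^4+t_i^2d/k\le t_i^2m/k$, and
\[
s\gtrsim\frac F{\sqrt m}\ge\frac dm\ge\frac mp,\qquad \vartheta\lesssim s\sqrt{\frac km},\qquad \min\{1,|\bar\zeta_\ell|\}\lesssim\sqrt{\frac km}.
\]
\end{lemma}

\begin{lemma}[Gaussian facts]\label{lem:gauss}
(a) Let $X=\sum_ia_iz_i^2$, where $z$ is standard, $0\le a_i\le1$ and $\sum_ia_i=\tau$. For integers $q\ge1$ we have $\|X\|_q\le\tau+2q$, and $\|1/X\|_q\le1/(\tau-2q)$ if $\tau>2q$.

(b) Let $Z\in\RR^{m\times j}$ and $z\in\RR^m$ be independent and standard, with $j\le m$. Then $Z^\dagger z\eqd z'/\chi_{m-j+1}$, where $z'\in\RR^j$ is standard and independent of the denominator.
\end{lemma}

We also use hypercontractivity \cite[Chapters 9 and 11]{OD}: a polynomial $P$ of degree at most two in independent Gaussians, or in independent uniform signs, satisfies $\|P\|_q\le(q-1)\|P\|_2$ for $q\ge2$.

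The next lemma replaces all conditions on the spectrum. In it, $m$ and $\Sigma$ are arbitrary.

\begin{lemma}[Inverse Gram matrix]\label{lem:gram}
Let $1\le m\le p$ and $\Sigma=\diag(\sigma_i)$ with $\sigma_1\ge\dots\ge\sigma_p>0$. For independent standard $Z\in\RR^{m\times p}$ and $z\in\RR^m$, put $\Lambda=\Lambda(m,\Sigma)=z^\top(Z\Sigma Z^\top)^{-1}z$.

(a) Let $a>0$ and $\tau_a=\sum_{i\ge m}\min\{\sigma_i/a,1\}$. Let $r\le m$ and $q$ be positive integers with $2q<\min\{\tau_a,r\}$, and put $x=(r+2q)/(\tau_a-2q)$. Then
\[
\|\Lambda\|_q\le\frac xa+\frac{1+x}{r-2q}\Big(\sum_{i\le m-r}\sigma_i^{-1}+2q\max_{i\le m-r}\sigma_i^{-1}\Big),
\]
where the second term is zero if $r=m$.

(b) We have $1/\Lambda(m,\Sigma)\eqd\Lambda(p+1-m,\Sigma^{-1})$.

(c) Put $t_i=\sigma_i/(1+\sigma_i)$ and $k'=\sum_it_i(1-t_i)$. Suppose that $|\sum_it_i-m|\le4$ and $k'\ge100$. For $q\le\lfloor k'/10\rfloor$, the $L^q$ norms of
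\[
\Lambda,\qquad 1/\Lambda,\qquad \tr(Z\Sigma Z^\top)^{-1},\qquad k'\,\|(Z\Sigma Z^\top)^{-1}\|
\]
are bounded by an absolute constant.
\end{lemma}

The last two lemmas handle large and small $k$, respectively.

\begin{lemma}[Entries of $A$ and $A^2$]\label{lem:entry}
Let $p>m$. Uniformly in $i,j$,
\begin{align*}
A_{ij}&=t_i^2\,\mathbf 1_{i=j}+O_*(\epsilon t_it_j),\\
(A^2)_{ij}&=N_i\,\mathbf 1_{i=j}+O_*\big(t_it_j[\epsilon(t_i^2+t_j^2)+F/k]\big).
\end{align*}
\end{lemma}

\begin{lemma}[Margins near a peak]\label{lem:peak}
Let $p>m$. For every $q$ and every value of $k$,
\[
\big\|\min\{1,|\zeta_\ell|\}\big\|_q\lesssim(1+k)^6/\sqrt m .
\]
\end{lemma}

Lemmas~\ref{lem:det}--\ref{lem:peak} are proved in Appendix~\ref{app:lemmas}.

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
For $p>m$, the bounds $1/s\lesssim1+p/n$ and $|\Rbar-1/2|\lesssim\sqrt{k/m}$ follow from Lemma~\ref{lem:det}. For $p\le m$ they follow from $s^2=s_0^2m/k$ and $s_0\asymp1$. It remains to prove the first inequality of the theorem.

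\medskip\noindent$\bullet$ {\bf Case 1. $p\le m$}. Condition on $\xi_0,\xi_1$ and rotate $u$ onto the first axis. Let $z_1$ be the first column of $Z$, and let $Z_-$ consist of the other columns. Block inversion gives
\[
Mu=\frac{m\|u\|}{\chi^2_{k+1}}\,(1,-Z_-^\dagger z_1),
\]
where $\chi^2_{k+1}$ is the squared distance from $z_1$ to the range of $Z_-$. By Lemma~\ref{lem:gauss}(b), jointly for $\ell=0,1$,
\[
\zeta_\ell\eqd\frac{\chi_{k+2}}{\chi_{m+1}}\cdot\frac{\phi_\ell^\top u+(-1)^\ell b\chi^2_{k+1}/m}{\|u\|}+\frac{\phi_\ell^\top z}{\chi_{m+1}} .
\]
Here $z$ is standard in $u^\perp$ and $\chi_{m+1}^2=\chi_{k+2}^2+\|z\|^2$. The variables $\chi_{k+2}-\sqrt k$, $\chi_{m+1}-\sqrt m$ and $\phi_\ell^\top z$ are bounded in every $L^q$. The variables $(\chi^2_{k+1}-k)/m$, $\phi_\ell^\top u-g_\ell$ and $\|u\|^2-s_0^2$ are of order $m^{-1/2}$ in every $L^q$. (We use the same formula for $g_\ell$ when $p=m$.)

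Outside an event of probability at most $Cm^{-q/2}$, we thus have $\chi_{m+1}\ge\sqrt m/2$ and $\|u\|\ge s_0/2$. There $\zeta_\ell$ differs from
\[
\sqrt{k/m}\,\big(g_\ell+(-1)^\ell bk/m\big)/s_0=\bar\zeta_\ell
\]
by a variable of $L^q$ norm at most $C/\sqrt m$. Since $\Phi$ is bounded and Lipschitz, the claim follows.

\medskip\noindent$\bullet$ {\bf Case 2. $p>m$}. Lemmas~\ref{lem:det} and~\ref{lem:peak} give, for every $k$,
\begin{equation}\label{eq:crude}
\|\cR-\Rbar\|_{2q}\lesssim(1+k)^6/\sqrt m .
\end{equation}
This proves the theorem for bounded $k$. We may now assume that $k$ exceeds a large constant, and use the $O_*$ bounds.

\medskip\noindent{\bf From entries to quadratic forms}. Let $v$ be one of $u$, $\xi_0$, $\xi_1$, $\delta-\xi_1$, $\delta+\xi_0$. It is independent of $Z$, and $v_i=O_*(\sqrt{w_i})$. Let $E$ be $A-T^2$ or $A^2-\diag(N_i)$, and write Lemma~\ref{lem:entry} as $E_{ij}=O_*(e_{ij})$. For a diagonal sign matrix $D$, replacing $Z$ by $ZD$ replaces $E$ by $DED$. We may therefore insert independent random signs in the off-diagonal part of $v^\top Ev$ without changing its law. Hypercontractivity in the signs, followed by Minkowski's inequality, gives
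\begin{equation}\label{eq:sign}
v^\top Ev=O_*\Big(\sum_iw_ie_{ii}+\Big(\sum_{i\ne j}w_iw_je_{ij}^2\Big)^{1/2}\Big).
\end{equation}
The coordinates of $v$ are independent Gaussians of variance at most $C/m$. Hence, for deterministic $a_i$,
\begin{equation}\label{eq:diag}
\sum_ia_i(v_i^2-\EE v_i^2)=O_*\Big(\Big(\frac1m\sum_iw_ia_i^2\Big)^{1/2}\Big).
\end{equation}

\noindent{\bf The numerator}. We have
\[
2\phi_0^\top Au=\xi_0^\top A\xi_0-(\delta-\xi_1)^\top A(\delta-\xi_1),\qquad
2\phi_1^\top Au=\xi_1^\top A\xi_1-(\delta+\xi_0)^\top A(\delta+\xi_0).
\]
Apply \eqref{eq:sign}, and then \eqref{eq:diag} with $a_i=t_i^2$. Since $\sum_iw_it_i^4\le s^2$ and $\epsilon\vartheta\lesssim s/\sqrt m$,
\begin{equation}\label{eq:num}
\phi_\ell^\top Au=g_\ell+O_*(\epsilon\vartheta+s/\sqrt m)=g_\ell+O_*(s/\sqrt m).
\end{equation}

\noindent{\bf The denominator}. For $E=A^2-\diag(N_i)$, the bound in \eqref{eq:sign} is at most a constant times
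\[
\epsilon\sum_iw_it_i^4+\epsilon\Big(\vartheta\sum_iw_it_i^6\Big)^{1/2}+\frac{\vartheta F}k .
\]
Lemma~\ref{lem:det} gives $\vartheta\lesssim s$ and $\vartheta F/k\lesssim\epsilon s^2$. Therefore
\begin{equation}\label{eq:den}
\|Au\|^2=\sum_iN_iu_i^2+O_*\big(\epsilon(s^2+s^{3/2})\big).
\end{equation}
By \eqref{eq:diag} and $N_i\lesssim m/k$, the sum equals $s^2+O_*(\epsilon s)$. Thus
\begin{equation}\label{eq:rel}
X:=\|Au\|^2/s^2-1=O_*\big(\epsilon(1+1/s)\big).
\end{equation}

\noindent{\bf Conclusion}. By \eqref{eq:risk} and \eqref{eq:num}, $\zeta_\ell=(\bar\zeta_\ell+O_*(m^{-1/2}))/\sqrt{1+X}$. On the event $\mathcal E=\{|X|\le1/2\}$, the mean value theorem and Lemma~\ref{lem:det} give
\[
\big|\Phi(\bar\zeta_\ell/\sqrt{1+X})-\Phi(\bar\zeta_\ell)\big|\lesssim\min\{1,|\bar\zeta_\ell|\}\,|X|\lesssim\sqrt{k/m}\,|X| .
\]
Since $\epsilon\sqrt{k/m}=m^{-1/2}$, we obtain $\|(\cR-\Rbar)\mathbf 1_{\mathcal E}\|_q\lesssim(1+1/s)/\sqrt m$.

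If $k\ge m/2$, then $\|\mathbf 1_{\mathcal E^c}\|_q\le2\|X\|_q\lesssim(1+1/s)/\sqrt m$, and we are done. If $k<m/2$, then $s\gtrsim d/m\ge1/2$. Using \eqref{eq:rel} in $L^{24q}$, we get $\PP(\mathcal E^c)\lesssim k^{-12q}$. The Cauchy--Schwarz inequality and \eqref{eq:crude} then give
\[
\|(\cR-\Rbar)\mathbf 1_{\mathcal E^c}\|_q\le\|\cR-\Rbar\|_{2q}\,\PP(\mathcal E^c)^{1/(2q)}\lesssim m^{-1/2}.\qedhere
\]
\end{proof}

\section{Conclusion and Discussion}\label{sec:concl}

Formula \eqref{eq:formula} describes the error of pseudo-inverse LDA under label shift for every covariance matrix, on both sides of the interpolation threshold and at the threshold itself. It is uniformly accurate for $p=o(n^{3/2})$, which is the largest range in which any deterministic formula can be. When $p>n$, the error depends on the spectrum and on the position of the signal within it, and so does the benefit of downsampling.

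Our proofs use Gaussian data and a common covariance in an essential way. We have not tracked the dependence of the constants on $L$, so a class ratio that diverges with $n$ is not covered. The lower bound is proved only for $p\ge C_*n$. An analogous result for regularized LDA, uniform in both $\Sigma$ and the ridge parameter, is a natural next question.

\appendix

\section{Proof of Phase Transition in Section \ref{sec:phase}}\label{app:phase}

\begin{proof}[Proof of Proposition \ref{prop:phase}]
Let $t_{(1)}>\dots>t_{(K)}$ be the limiting values of $t_i$ on the $K$ blocks. Their average is $\alpha=\lim m/p=1/\gamma_0+1/\gamma_1$. By Theorem~\ref{thm:main} and the implicit function theorem, $\cR_\infty$ exists and is smooth on $\{\alpha<1\}$. It is symmetric in $\gamma_0,\gamma_1$, so
\[
\Psi(\gamma_0)=\frac12\frac{\mathrm d}{\mathrm d\gamma_0}\cR_\infty(\gamma_0,\gamma_0).
\]
On the diagonal, $\alpha=2/\gamma_0$ and $\cR_\infty=\Phi(-H(\alpha))$, where $H=\Delta^2t_{(1)}^2/(2s)$. Lemma~\ref{lem:det} gives $s\gtrsim\alpha$ and $s^2\lesssim\vartheta m/k\lesssim m/k$. With constants independent of $\varepsilon$ and $\alpha$, it follows that
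\begin{equation}\label{eq:H}
H\gtrsim t_{(1)}^2\sqrt{k/m},\qquad \min\{1,H\}\lesssim\sqrt{k/m},\qquad H\lesssim t_{(1)}^2/\alpha .
\end{equation}

Fix $\alpha$ and let $\varepsilon\to0$. The odds $t_{(j)}/(1-t_{(j)})$ of successive blocks have ratio $\varepsilon$. Hence any limit point of $(t_{(j)})_j$ is nonincreasing, has sum $K\alpha$, and has at most one entry in $(0,1)$. For $\alpha=j/K$ with $1\le j<K$, all its entries are $0$ or $1$. Then $k/m\to0$ and $H\to0$. For $\alpha=(j-\frac12)/K$ with $1\le j\le K$, one entry equals $1/2$. Then $k/m\to1/(4j-2)$, and $H$ stays bounded away from zero.

Fix $\varepsilon$ so small that the values of $H$ at the first set of points lie below its values at the second set. As $\alpha\to1$, we have $k/m\to0$, so $H\to0$. As $\alpha\to0$, we have $t_{(1)}\le\varepsilon^{1-K}\alpha$, so again $H\to0$ by \eqref{eq:H}. By the mean value theorem, $H'$ takes alternating signs at $2K$ successive points of $(0,1)$.
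\end{proof}

\section{Proofs of Lemmas in Section \ref{sec:proof}}\label{app:lemmas}

\subsection{Proofs of Lemma \ref{lem:det} and Lemma \ref{lem:gauss}}

\begin{proof}[Proof of Lemma \ref{lem:det}]
We have $0\le\nu_2\le\nu_1\le1$, so $0\le h\le6$ on $[0,1]^2$. This gives the bounds on $N_i$.

Let $\bar t=\sum_it_i^3/d$, so that $\nu_1=(1-\bar t)d/k$. Jensen's inequality with the weights $t_i^2/d$ gives $\sum_it_i^4\ge d\bar t^2$ and
\[
\sum_iN_i\ge\sum_it_i^4+\frac{d^2}k\big[(1+\nu_1-2\bar t)^2+\nu_1^2\big].
\]
If the bracket is less than $1/64$, then $\nu_1<1/8$ and $7/16<\bar t<5/8$. In that case $d/k<1/3$, and $\sum_it_i^4\ge d/6\ge d^2/(2k)$. So $\sum_iN_i\ge F^2/64$ in all cases. Since $w_i\ge4/n$, we get $s\gtrsim F/\sqrt m$. Also $F\ge d/\sqrt k\ge d/\sqrt m$, and $d\ge m^2/p$ by Cauchy--Schwarz.

Next, $\vartheta\lesssim\|T\delta\|^2+d/m$, and $d/m\le\sqrt{k/m}\cdot F/\sqrt m\lesssim s\sqrt{k/m}$. If $k\ge m/2$, then $\|T\delta\|^2\le\Delta\|T^2\delta\|\le\Delta s$. If $k<m/2$, then $\|T\delta\|^2\le2\Delta^2d/m$. This proves the bound on $\vartheta$.

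The last claim is trivial for $k\ge m/2$. For $k<m/2$ we have $s\gtrsim1$, so $|\bar\zeta_\ell|\le(\vartheta+Lk/m)/s\lesssim\sqrt{k/m}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
(a) The cumulants of $X$ are nonnegative and at most those of $\chi^2_\tau$. Hence $\EE X^q\le\prod_{j=0}^{q-1}(\tau+2j)$. By concavity of the logarithm, $\EE e^{-\theta X}=\prod_i(1+2\theta a_i)^{-1/2}\le(1+2\theta)^{-\tau/2}$ for $\theta\ge0$. Integrating against $\theta^{q-1}/(q-1)!$ gives $\EE X^{-q}\le\prod_{j=1}^q(\tau-2j)^{-1}$.

(b) The law of $Z^\dagger z$ is rotation invariant, and $\|Z^\dagger z\|^2\eqd z'^\top(Z^\top Z)^{-1}z'\eqd\|z'\|^2/\chi^2_{m-j+1}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:gram}}

\begin{proof}
We use the identity $\Lambda=\min\{v^\top\Sigma^{-1}v:Zv=z\}$.

(a) We construct a feasible $v=(v_1,v_2)$. Split $Z=[Z_1,Z_2]$ and $\Sigma=\diag(\Sigma_1,\Sigma_2)$ after the first $m-r$ coordinates. Let $D=\diag(\min\{\sigma_i/a,1\})_{i>m-r}$. Let the columns of $U\in\RR^{m\times r}$ be an orthonormal basis of the orthogonal complement of the range of $Z_1$. Then $Z'=U^\top Z_2$ and $z'=U^\top z$ are standard and independent of $Z_1$. Put
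\[
v_2=DZ'^\top(Z'DZ'^\top)^{-1}z',\qquad v_1=Z_1^\dagger(z-Z_2v_2),\qquad X=z'^\top(Z'DZ'^\top)^{-1}z'.
\]
Then $Zv=z$ and $v_2^\top D^{-1}v_2=X$. In particular, $\|v_2\|^2\le X$ and $v_2^\top\Sigma_2^{-1}v_2\le X/a$.

By rotation invariance, $X\eqd\chi_r^2/(y^\top D^{1/2}\Pi D^{1/2}y)$ with $\chi_r^2$, $y$ and $\Pi$ independent. Here $y$ is the first row of $Z'$, and $\Pi$ projects onto the orthogonal complement of the other $r-1$ rows of $Z'D^{1/2}$. The eigenvalues of $D^{1/2}\Pi D^{1/2}$ lie in $[0,1]$. Their sum is at least $\tr D$ minus the $r-1$ largest entries of $D$, which is $\tau_a$. Lemma~\ref{lem:gauss}(a) gives $\|X\|_q\le x$.

Given $(Z_1,Z',z')$, the projection of $z-Z_2v_2$ onto the range of $Z_1$ is a centered isotropic Gaussian of variance $1+\|v_2\|^2$. By Lemma~\ref{lem:gauss}(b), given $(Z',z')$, the vector $v_1$ has the law of $(1+\|v_2\|^2)^{1/2}z''/\chi_{r+1}$ with $z''$ standard. Lemma~\ref{lem:gauss}(a) now bounds $\|v_1^\top\Sigma_1^{-1}v_1\|_q$ by the second term in the claim.

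(b) The kernel of $[Z,-z]$ is a uniformly distributed subspace of $\RR^{p+1}$ of dimension $p+1-m$. It has the same law as the row space of a standard matrix $[\tilde Z,\tilde z]$ with $p+1-m$ rows. Hence
\[
\Lambda\eqd\min\{y^\top\tilde Z\Sigma^{-1}\tilde Z^\top y:\ y^\top\tilde z=1\}=\frac1{\tilde z^\top(\tilde Z\Sigma^{-1}\tilde Z^\top)^{-1}\tilde z}.
\]

(c) Take $q=\lfloor k'/10\rfloor$. We first bound $\Lambda$ under the weaker hypothesis $|\sum_it_i-m|\le5$. Let $k_-=\sum_{i\le m}(1-t_i)$ and $k_+=\sum_{i>m}t_i$. Then
\begin{equation}\label{eq:kpm}
k_+-k_-=\sum_it_i-m,\qquad k_++k_-\ge k',\qquad \min\{k_+,k_-\}\le2k'.
\end{equation}
For the last inequality, $k_-\le2k'$ if $t_m\ge1/2$, and $k_+\le2k'$ otherwise. So both $k_+$ and $k_-$ lie in $[(k'-5)/2,\,2k'+5]$.

Apply (a) with $a=1$ and $r=\min\{m,\lceil5k'\rceil\}$. We have $\tau_1\ge k_+$ and $k'-5\le r\le6k'$. If $r<m$, then $t_{m-r}\ge1/2$, since otherwise $k_->r/2>2k'+5$. Hence $\sigma_i^{-1}\le4t_i(1-t_i)\le1$ for $i\le m-r$. Part (a) gives $\|\Lambda\|_q\le C$.

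Passing to $(p+1-m,\Sigma^{-1})$ replaces $t_i$ by $1-t_i$. This preserves $k'$ and increases $|\sum_it_i-m|$ by at most one. So (b) gives $\|1/\Lambda\|_q\le C$.

Finally, $\tr(Z\Sigma Z^\top)^{-1}=\EE[\Lambda\mid Z]$. Also $\Lambda\ge\|(Z\Sigma Z^\top)^{-1}\|\,\chi_1^2$ with independent factors, and $\|\chi_1^2\|_q\ge(q!)^{1/q}\ge q/e$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:entry}}

\begin{proof}
Let $Y=Z/\sqrt k$, with columns $y_i$. For a set $S$ of at most four indices, put
\[
G_S=\Big(\sum_{i\notin S}\sigma_iy_iy_i^\top\Big)^{-1},\qquad b_i^S=\sigma_iG_Sy_i\quad(i\notin S).
\]
We omit $S$ when it is empty, so that $A_{ij}=b_i^\top b_j$. Let $\rho_j=k^{-1}\tr G^j$ for $1\le j\le4$.

\medskip\noindent{\bf Step 1: a priori bounds}. Lemma~\ref{lem:gram}(c) applies after deleting $S$, with $k'\in[k-1,k]$. It gives $G_S=O_*(1)$ and $\tr G_S=O_*(k)$. Hence $\|G_S^j\|_F=O_*(\sqrt k)$ and $\rho_j=O_*(1)$. By interlacing, $|\tr G_S^j-\tr G^j|\le4\|G_S\|^j$.

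From now on, let $S$ and $J$ be disjoint, with $|S|\le2$ and $1\le|J|\le2$. Let $Y_J$ consist of the columns indexed by $J$, and let $\Sigma_J,T_J$ be the corresponding diagonal blocks. Since $Y_J$ is independent of $G_{S\cup J}$, hypercontractivity gives
\begin{equation}\label{eq:Q}
Q_j:=Y_J^\top G_{S\cup J}^jY_J=\rho_jI+O_*(\epsilon).
\end{equation}
We also have $Q_1^{-1}=O_*(1)$. Indeed, let $\Sigma'$ be $\Sigma$ with the indices in $S\cup J$ deleted. If $|J|=1$, then $Q_1\eqd\Lambda(m,\Sigma')$. If $J=\{i,j\}$ and the columns of $U$ are an orthonormal basis of $y_j^\perp$, then
\[
1/(Q_1^{-1})_{ii}=y_i^\top U(U^\top G_{S\cup J}^{-1}U)^{-1}U^\top y_i\eqd\Lambda(m-1,\Sigma').
\]
In both cases Lemma~\ref{lem:gram}(c) bounds $\tr Q_1^{-1}$.

\medskip\noindent{\bf Step 2: the first trace}. Put $x_i=y_i^\top G_{\{i\}}y_i$, $f_i=1-t_i+t_ix_i$ and $\varpi_i=t_i(1-t_i)/k$. The weights $\varpi_i$ sum to one. By Step 1, $f_i$ and $1/f_i$ are $O_*(1)$, and $x_i=\rho_1+O_*(\epsilon)$. The Sherman--Morrison formula gives
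\[
m=\sum_i\sigma_iy_i^\top Gy_i=\sum_i\frac{\sigma_ix_i}{1+\sigma_ix_i}.
\]
Subtracting $m=\sum_it_i$, we get $\sum_i\varpi_i(x_i-1)/f_i=0$. Therefore
\[
(\rho_1-1)\sum_i\frac{\varpi_i}{f_i}=\sum_i\varpi_i\frac{\rho_1-x_i}{f_i}=O_*(\epsilon).
\]
By Jensen's inequality, $(\sum_i\varpi_i/f_i)^{-1}\le\sum_i\varpi_if_i=O_*(1)$. Hence $\rho_1=1+O_*(\epsilon)$.

Let $\Omega=(\Sigma_J^{-1}+Q_1)^{-1}$. Then $\|\Omega\|\le\|Q_1^{-1}\|=O_*(1)$. Since $\Sigma_J^{-1}+I=T_J^{-1}$, we have $\Omega=T_J(I-(Q_1-I)\Omega)$. As $\Omega$ is symmetric,
\begin{equation}\label{eq:Omega}
\Omega=T_J(I+O_*(\epsilon))=(I+O_*(\epsilon))T_J .
\end{equation}
The Woodbury identity gives
\begin{equation}\label{eq:wood}
G_S=G_{S\cup J}-G_{S\cup J}Y_J\Omega Y_J^\top G_{S\cup J},\qquad G_SY_J\Sigma_J=G_{S\cup J}Y_J\Omega .
\end{equation}

\noindent{\bf Step 3: the higher traces}. Take $J=\{i\}$, so that $\Omega$ and the $Q_j$ are scalars. By \eqref{eq:wood},
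\begin{equation}\label{eq:three}
\sigma_i^2y_i^\top G_S^jy_i=
\begin{cases}
\Omega^2Q_2,&j=2,\\
\Omega^2(Q_3-\Omega Q_2^2),&j=3,\\
\Omega^2(Q_4-2\Omega Q_2Q_3+\Omega^2Q_2^3),&j=4.
\end{cases}
\end{equation}
Insert this, with $S=\emptyset$, in the identity $\rho_{j-1}=k^{-1}\sum_i\sigma_iy_i^\top G^jy_i$. Use \eqref{eq:Q}, \eqref{eq:Omega} and $t_i^2/(k\sigma_i)=\varpi_i$. Up to errors $O_*(\epsilon)$, this gives
\[
\rho_1=\rho_2,\qquad \rho_2=\rho_3-\nu_1\rho_2^2,\qquad \rho_3=\rho_4-2\nu_1\rho_2\rho_3+\nu_2\rho_2^3 .
\]
Hence $(\rho_2,\rho_3,\rho_4)=(1,r_3,r_4)+O_*(\epsilon)$, where $r_3=1+\nu_1$ and $r_4=(1+\nu_1)(1+2\nu_1)-\nu_2$. Note that
\begin{equation}\label{eq:h}
h(x,y)=r_4-2r_3(x+y)+(x+y)^2 .
\end{equation}

\noindent{\bf Step 4: the entries of $A$}. By \eqref{eq:wood},
\begin{equation}\label{eq:AJJ}
\big((b_i^S)^\top b_j^S\big)_{i,j\in J}=\Omega Q_2\Omega=T_J(I+O_*(\epsilon))T_J .
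\end{equation}
For $S=\emptyset$ this is the first claim. For $|S|\le2$, put $W_S=\sum_{l\notin S}b_l^S(b_l^S)^\top$. Summing the squares of the entries in \eqref{eq:AJJ} over all pairs gives $\|W_S\|_F=O_*(F)$.

\medskip\noindent{\bf Step 5: the entries of $A^2$}. Now define $\Omega$ and $Q_j$ with $S=\emptyset$. For $l\notin J$, \eqref{eq:wood} gives $b_l=(I-G_JY_J\Omega Y_J^\top)b_l^J$. The column $(A_{il})_{i\in J}$ is therefore $\Omega(Y_J^\top G_J-Q_2\Omega Y_J^\top)b_l^J$. Consequently
\begin{equation}\label{eq:A2}
(A^2)_{JJ}=(A_{JJ})^2+\Omega\,(Y_J^\top G_J-Q_2\Omega Y_J^\top)\,W_J\,(G_JY_J-Y_J\Omega Q_2)\,\Omega .
\end{equation}
Let $P_0(t)=1$, $P_1(t)=r_3-t$ and $P_2(t)=r_4-2r_3t+t^2$. Put $\lambda_a=k^{-1}\sum_lt_l^2P_a(t_l)$, so that $|\lambda_a|\lesssim d/k$. Apply \eqref{eq:three} with $J$ as the deleted set. Since $\epsilon d\le F$ and $t_i^2\le F$,
\[
\frac1k\tr(G_J^aW_J)=\frac1k\sum_{l\notin J}\sigma_l^2y_l^\top G_J^{a+2}y_l=\lambda_a+O_*(F/k),\qquad a=0,1,2 .
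\]
The matrix $Y_J$ is independent of $(G_J,W_J)$, and $\|W_J\|_F=O_*(F)$. Hypercontractivity gives
\[
Y_J^\top G_J^aW_JG_J^{a'}Y_J=\lambda_{a+a'}I+O_*(F/k),\qquad a,a'\in\{0,1\}.
\]
Also $Q_2\Omega=T_J+O_*(\epsilon)$ and $\epsilon|\lambda_a|\lesssim F/k$. Substituting these bounds, \eqref{eq:Omega} and \eqref{eq:AJJ} in \eqref{eq:A2}, we obtain
\[
(A^2)_{JJ}=T_J\Big(T_J^2+\lambda_2I-2\lambda_1T_J+\lambda_0T_J^2+O_*\big(\epsilon\|T_J\|^2+F/k\big)\Big)T_J .
\]
By \eqref{eq:h}, $\lambda_2-2\lambda_1t_i+\lambda_0t_i^2=k^{-1}\sum_lt_l^2h(t_i,t_l)$. This is the second claim.
\end{proof}

\subsection{Proof of Lemma \ref{lem:peak}}

We use the following bound, which goes back to Szarek \cite{Sz} and follows in this form from Wei \cite[Theorem 1.6]{Wei}. There are absolute constants $C,c>0$ such that, for $1\le l\le m$, the $l$-th smallest singular value of a standard $m\times m$ matrix is at most $Cl/\sqrt m$ with probability at least $1-e^{-cl}$.

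\begin{proof}
Let $D=6q+2$ and $r=\lceil4k\rceil+8D$. We may assume $r^{12}\le m$, since otherwise the claim is trivial. We will find $C_1\ge1$ such that
\begin{equation}\label{eq:tail}
\PP\big(\min\{1,|\zeta_\ell|\}>C_1j^6/\sqrt m\big)\le Cj^{-D}\qquad\text{for all integers }j\ge r .
\end{equation}
Summing over $j$ then bounds the $L^q$ norm by $Cr^6/\sqrt m$, as required. In proving \eqref{eq:tail} we may assume $j^{12}\le m$.

If $p<m+r$, we append independent standard columns to $Z$, and zeros to $\Sigma,u,\phi_0,\phi_1$, until there are $m+r$ coordinates. This only adds zero rows to $B$. Split $Z=[Z_1,Z_2]$ and $\Sigma=\diag(\Sigma_1,\Sigma_2)$ after the first $m+r$ coordinates. The second block may be empty. In this proof, $G=(Z\Sigma Z^\top)^{-1}$ and $\tau=\tr\Sigma_2$. Note that
\begin{equation}\label{eq:ids}
B^\top=GZ\Sigma,\qquad B^\top Z^\top=I,\qquad \|G^{1/2}Z_2\Sigma_2^{1/2}\|\le1 .
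\end{equation}

\noindent{\bf Step 1: the tail of the spectrum}. We claim that
\begin{equation}\label{eq:tauG}
\|\tau\tr G\|_{2D}\le14r .
\end{equation}
Assume $\tau>0$. By \eqref{eq:kpm}, $k_-=k_+\le2k<r/2$, so $t_{m-r}\ge1/2\ge t_{m+r}$. Thus $\sigma_i^{-1}\le4t_i(1-t_i)$ for $i\le m-r$, and $\sigma_i\le4t_i(1-t_i)$ for $i>m+r$. Hence $\sum_{i\le m-r}\sigma_i^{-1}\le r$ and $\tau\le r$.

Apply Lemma~\ref{lem:gram}(a) with moment order $2D$ and $a=\sigma_{m+r}$. Here $\tau_a=r+1+\tau/a$ and $4D\le r/2$, so $x\le\min\{3,\,3ra/(2\tau)\}$. We get $\|\tr G\|_{2D}\le\|\Lambda\|_{2D}\le3r/(2\tau)+12$, which proves \eqref{eq:tauG}.

\medskip\noindent{\bf Step 2: the numerator}. Let $\phi=(\phi',\phi'')$ be one of $u,\phi_0,\phi_1$, split in the same way. Write $\phi'=Z_1^\top x+v'$ with $Z_1v'=0$, and put $v=(v',0)$. By rotation invariance and Lemma~\ref{lem:gauss}(b), for an independent $\chi^2_{m+r}$,
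\[
\chi^2_{m+r}\frac{\|v\|^2}{\|\phi'\|^2}\eqd\chi_r^2,\qquad
\chi^2_{m+r}\frac{\|x\|^2}{\|\phi'\|^2}\eqd\frac{\chi_m^2}{\chi^2_{r+1}} .
\]
All moments of $\|\phi'\|$ are bounded, because $m+r\le2m$. So $m\|v\|^2$ and $\|x\|^2$ have $L^{2D}$ norms at most $Cr$ and $C$, respectively.

Since $\phi-v=Z^\top x+(0,\phi''-Z_2^\top x)$, \eqref{eq:ids} gives
\[
\|B^\top(\phi-v)\|\le\|x\|+(\tr G)^{1/2}\,\|\Sigma_2^{1/2}(\phi''-Z_2^\top x)\| .
\]
The matrix $Z_2$ is independent of $x$, so each coordinate of $\phi''-Z_2^\top x$ is bounded in $L^{4D}$. The square of the last norm is therefore at most $C\tau$ in $L^{2D}$. By \eqref{eq:tauG}, $\|B^\top(\phi-v)\|^2$ is at most $Cr$ in $L^D$. By Markov's inequality and $r\le j$, with probability at least $1-Cj^{-D}$,
\[
\|B^\top(\phi-v)\|\le j\quad\text{and}\quad\sqrt m\,\|v\|\le j\qquad\text{for all three choices of }\phi .
\]
Put $V=\|BB^\top u\|/\sqrt m$. On this event, $|\phi^\top BB^\top u|\le j(\|B^\top u\|+V)$. The choice $\phi=u$ shows that $\|B^\top u\|\le\max\{V,2j\}$. The choice $\phi=\phi_\ell$ and \eqref{eq:risk} then give
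\begin{equation}\label{eq:zetaV}
|\zeta_\ell|\le\frac{2j(V+j)+L/m}{\sqrt m\,V}.
\end{equation}

\noindent{\bf Step 3: the denominator}. It remains to show that $V\ge cj^{-4}$ with probability at least $1-Cj^{-D}$. Apply the singular value bound to the first $m$ columns of $Z_1$, with $l=2j^2+r$. Intersect the span of the $l$ lowest left singular vectors with the orthogonal complement of the other $r$ columns of $Z_1$. This yields a matrix $U\in\RR^{m\times2j^2}$ with orthonormal columns, depending only on $Z_1$, such that $\|Z_1^\top U\|\le Cj^2/\sqrt m$ with probability at least $1-e^{-cj^2}$. By \eqref{eq:ids},
\[
B^\top\begin{pmatrix}Z_1^\top U\\0\end{pmatrix}=U-E,\qquad E=GZ_2\Sigma_2Z_2^\top U .
\]
Again by \eqref{eq:ids}, the squared nuclear norm of $E$ is at most $\tr G\cdot\|\Sigma_2^{1/2}Z_2^\top U\|_F^2$. The matrix $Z_2^\top U$ is standard, so by \eqref{eq:tauG} this product has $L^D$ norm at most $Crj^2$. With probability at least $1-Cj^{-D}$, the nuclear norm is therefore at most $j^2/2$. Then at most $j^2$ singular values of $E$ exceed $1/2$.

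On these events there is a $j^2$-dimensional space of vectors $y$ with $\|(U-E)y\|\ge\|y\|/2$ and $\|Z_1^\top Uy\|\le Cj^2\|y\|/\sqrt m$. By the min-max principle, $BB^\top$ has $j^2$ eigenvalues that are at least $cm/j^4$. Let $P$ project onto the corresponding eigenvectors. These lie in the original coordinates and are independent of $u$. Hence $m\|Pu\|^2$ stochastically dominates $\chi^2_{j^2}$, which exceeds $1$ with probability at least $1-e^{-cj^2}$. In that case
\[
V\ge c\sqrt m\,j^{-4}\|Pu\|\ge cj^{-4}.
\]
Together with \eqref{eq:zetaV}, this proves \eqref{eq:tail}.
\end{proof}

\section{Proofs in Section \ref{sec:dim}}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\eta=\max\{m/p,\,m^{-1/2}\}$, which is small when $C_*$ is large. Choose
\[
t_1=\frac12,\qquad t_2=\sqrt\eta,\qquad t_i=\frac{m-t_1-t_2}{p-2}\le2\eta\quad(i\ge3).
\]
Let $\sigma_i=t_i/(1-t_i)$, so that $\kappa=1$, and let $\delta=(\eta,\sqrt{1-\eta^2},0,\dots,0)$. Assumption~\ref{asm} holds with $L=1$. We have $d\le3\eta m$ and $k\ge m/2$. Lemma~\ref{lem:det} gives $N_1\asymp1$, $N_2\asymp\eta^2$, and $N_i\lesssim\eta^2t_i$ for $i\ge3$. It follows that
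\[
V:=\sum_{i\ge2}w_iN_i\asymp\eta^2,\qquad s\asymp\eta,\qquad -g_0=-g_1\asymp\eta .
\]
By \eqref{eq:diag}, $\sum_{i\ge2}N_iu_i^2=V+O_*(\eta^2/\sqrt m)$. Hence \eqref{eq:num} and \eqref{eq:den} become
\[
\phi_\ell^\top Au=g_0+O_*(\eta/\sqrt m),\qquad \|Au\|^2=V+N_1u_1^2+O_*(\eta^{3/2}/\sqrt m).
\]
The relative error in the second formula is $O_*((\eta m)^{-1/2})$. Splitting according to whether it exceeds $1/2$, we get
\[
\EE\big|\cR-\psi(u_1/\eta)\big|\le\frac C{\sqrt{\eta m}},\qquad \psi(x)=\Phi\bigg(\frac{g_0}{\sqrt{V+N_1\eta^2x^2}}\bigg).
\]
The estimates on $g_0$, $V$ and $N_1$ show that $\psi'\ge c$ on $[1,3]$. We have $u_1/\eta=1+\omega z$, where $z\sim\cN(0,1)$ and $\omega=2/(\eta\sqrt n)\le2$. The values of $\psi(u_1/\eta)$ on the events $\{0\le z\le1/3\}$ and $\{2/3\le z\le1\}$ are separated by at least $c\omega/3$. Both events have probability bounded below. Hence, for every $x\in\RR$,
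\[
\EE|\cR-x|\ge c'\omega-\frac C{\sqrt{\eta m}}\ge(c'-C'\sqrt\eta)\,\omega .
\]
Since $\omega\asymp\min\{1,p/n^{3/2}\}$, the theorem follows for $C_*$ large enough.
\end{proof}

\end{document}
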